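# Satisfaction Paths in Markov Games: An Optimal Rate Independent of the Number of Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many algorithms in multi-agent reinforcement learning (MARL) forbid an agent to revise its strategy while that strategy is a best response, or an $\epsilon$-best response. Trajectories that obey this rule are called satisfaction paths. In a finite discounted Markov game, such a path is known to lead from every stationary profile to an equilibrium. This paper determines how far a path can get in a given number of steps. With $n$ players and any $\epsilon\ge0$, some path of $T$ steps leaves at most $\lfloor n/(T+1)\rfloor$ players unsatisfied, and this bound is exact in the worst case. It holds even if only the players of highest regret, ties included, may move. We also allow infinitely many players and games that change at every step, assuming continuous payoffs and transitions. In that setting we construct a path on which each player's regret exceeds $\epsilon$ by a prescribed positive margin at most once. These are existence results, and the paths use foresight.

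## KEYWORDS

Multi-agent reinforcement learning; Satisfaction path; Markov game; Large population

## 1 INTRODUCTION

A MARL algorithm produces a sequence of joint strategy profiles. Under the "win-stay, lose-shift" rule, an agent whose regret is at most a tolerance $\epsilon$ keeps its strategy, while the others may choose freely [6, 14]. The sequences compatible with this rule are the $\epsilon$-satisfaction (or satisficing) paths. No algorithm that obeys the rule can do better than the best such path, so these paths measure what the rule itself costs.

Earlier work asks whether some path ends at an equilibrium. Yongacoglu, Arslan and Yüksel [14] obtained $\epsilon$-satisfaction paths in two-player and in symmetric stochastic games. For $\epsilon=0$, all finite normal-form games were treated in [13], by enlarging the set of unsatisfied players until an equilibrium is one step away. That construction takes up to $n$ steps. Fu, Huang, Wang and Wang [7] used analytic payoffs and grouped players to obtain existence in finite Markov games, again for $\epsilon=0$. The obstacles for $\epsilon>0$ are discussed in [13, 15]. These theorems concern one fixed game with finitely many players, and they state no guarantee for a number of steps that is small compared with the population.

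This work gives such guarantees for discounted Markov games with finitely many states, from every initial stationary profile.

1. **An exact rate.** For every $\epsilon\ge0$ and $T$, some $\epsilon$-satisfaction path of $T$ steps leaves at most a fraction $1/(T+1)$ of the players unsatisfied. The bound is optimal and does not depend on the numbers of players, states or actions, or on the discount factors. The upper bound extends to continuous mean-field games.
2. **Priority to high regret.** The rate is attained by a single path that serves every $\epsilon$ and moves only players of highest regret. In particular, an exact equilibrium can be reached in $n$ steps while moving only players whose regret is maximal.
3. **Arbitrary populations and changing games.** Take any set of players and any sequence of continuous games on the same states and actions. There is an infinite $\epsilon$-satisfaction path on which each player's regret exceeds $\epsilon$ by a prescribed positive margin at most once.

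The Markov game theorem of [7] is the case $\epsilon=0$, $T=n$ of the first item.

Our method constructs the whole path as one fixed point. A player who is free to move aims at a best response to the profile at which it would next be unsatisfied. Anticipation and fixed points in a space of paths also appear in perfect foresight dynamics [10, 11], where revision times are exogenous. Here they depend on the path, and the difficulty is to make the plan continuous. Counting newly unsatisfied players goes back to [13], and priority for the largest gain was studied for congestion games in [4]. Profiles at which most players are nearly satisfied are the weak approximate equilibria of [2].

## 2 PRELIMINARY

**Definition 1.** *A regret game is a tuple $G=(I,(\Sigma_i)_{i\in I},(r_i)_{i\in I})$, where $I$ is a nonempty player set of any cardinality and:*

1. *each $\Sigma_i$ is a nonempty compact convex subset of a Hausdorff locally convex space;*
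2. *each regret $r_i:\Sigma\to[0,\infty)$ is continuous, where $\Sigma=\prod_i\Sigma_i$ has the product topology;*
3. *each set $BR_i(\sigma_{-i})=\{\tau\in\Sigma_i\mid r_i(\tau,\sigma_{-i})=0\}$ is nonempty and convex.*

For example, if each payoff $g_i$ is continuous and quasi-concave in $\sigma_i$, one can take $r_i(\sigma)=\max_\tau g_i(\tau,\sigma_{-i})-g_i(\sigma)$. Markov games are treated in Section 3.

For $\epsilon\ge0$, let $U_\epsilon(\sigma)=\{i\mid r_i(\sigma)>\epsilon\}$ be the set of unsatisfied players. The profile $\sigma$ is an $\epsilon$-equilibrium if this set is empty.

**Definition 2.** *A finite or infinite sequence $(\sigma^t)$ in $\Sigma$ is an $\epsilon$-satisfaction path if, for every player $i$ and step $t$,*

$$r_i(\sigma^t)\le\epsilon\quad\Rightarrow\quad\sigma_i^{t+1}=\sigma_i^t. \tag{1}$$

*For a sequence of regret games $G^t=(I,(\Sigma_i),(r_i^t))$, condition (1) is imposed with $r_i^t$ at step $t$. The prefix $\epsilon$ is dropped when $\epsilon=0$.*

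The length of a path is its number of steps. As in [7, 13], an unsatisfied player may move but need not. Every $\epsilon$-satisfaction path is a satisfaction path.

Suppose that $I$ is finite and carries weights $w_i\ge0$ with sum $1$. Write $w(J)=\sum_{i\in J}w_i$. For $\delta\in(0,1]$, define the regret level

$$c_\delta(\sigma)=\max_{J\subseteq I,\ w(J)\ge\delta}\ \min_{i\in J}r_i(\sigma).$$

This function is continuous, and its definition gives

$$w\{i\mid r_i(\sigma)>c_\delta(\sigma)\}<\delta\le w\{i\mid r_i(\sigma)\ge c_\delta(\sigma)\}. \tag{2}$$

With $n$ equal weights and $\delta=k/n$, the level is the $k$-th largest regret.

**Definition 3.** *A sequence $(\sigma^t)$ is a $\delta$-priority path if, for every $i$ and $t$,*

$$\sigma_i^{t+1}\ne\sigma_i^t\quad\Rightarrow\quad r_i(\sigma^t)\ge c_\delta(\sigma^t)>0.$$

Every priority path is a satisfaction path. Tied players must be allowed to move together. In matching pennies, for instance, a satisfaction path can enter the equilibrium only by a move of both players.

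We use the Fan–Glicksberg theorem [5, 8]. Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Then every correspondence from $K$ to itself with closed graph and nonempty convex values has a fixed point.

## 3 QUANTITATIVE SATISFACTION PATH THEORY

**Theorem 1.** *Let $(G^t)_{t\ge0}$ be regret games with the same players and strategy sets. Let $h^t:\Sigma\to\mathbb R$ be continuous and let $\eta_t>0$. From every initial profile $\bar\sigma$ there is a sequence $(\sigma^t)_{t\ge0}$ with the following properties for every player $i$.*

*(a) If $\sigma_i^{t+1}\ne\sigma_i^t$, then $r_i^t(\sigma^t)>h^t(\sigma^t)-\eta_t$.*

*(b) If $s<t$, $r_i^s(\sigma^s)\ge h^s(\sigma^s)$ and $r_i^t(\sigma^t)\ge h^t(\sigma^t)$, then $r_i^t(\sigma^t)=0$.*

*Proof.* Write $[z]=\min\{1,\max\{0,z\}\}$. Define continuous functions on $\Sigma$ by

$$d_i^t=\frac{r_i^t-h^t}{\eta_t},\qquad \alpha_i^t=[2d_i^t+2],\qquad \beta_i^t=[2d_i^t+1].$$

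They satisfy

$$\alpha_i^t>0\Rightarrow d_i^t>-1,\qquad \beta_i^t>0\Rightarrow\alpha_i^t=1,\qquad d_i^t\ge0\Rightarrow\beta_i^t=1. \tag{3}$$

We seek three sequences in $\Sigma$: the path $(\sigma^t)$, targets $(q^t)$, and best responses $(y^t)$. They are to satisfy $\sigma^0=\bar\sigma$ and, for all $i$ and $t\ge0$,

$$\sigma_i^{t+1}=\big(1-\alpha_i^t(\sigma^t)\big)\,\sigma_i^t+\alpha_i^t(\sigma^t)\,q_i^{t+1}, \tag{4}$$

$$q_i^t=\beta_i^t(\sigma^t)\,y_i^t+\big(1-\beta_i^t(\sigma^t)\big)\,q_i^{t+1}, \tag{5}$$

$$y_i^t\in BR_i^t(\sigma_{-i}^t). \tag{6}$$

The set $K=\prod_{t\ge0}\Sigma^3$ is a convex subset of a Hausdorff locally convex product space, and it is compact by Tychonoff's theorem. The constant $\bar\sigma$ and the right sides of (4)–(6) define a correspondence from $K$ to itself. The right sides of (4) and (5) are continuous functions with values in $\Sigma_i$. The sets in (6) are nonempty and convex, and their graph is closed because $r_i^t$ is continuous. The Fan–Glicksberg theorem therefore gives a solution.

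Part (a) follows from (4) and the first implication in (3).

For (b), evaluate each coefficient at the profile of its own time. By (3), the hypotheses give $\alpha_i^s=1$ and $\beta_i^t=1$. Let $\ell$ be the last time before $t$ with $\alpha_i^\ell=1$. Equation (4) gives $\sigma_i^{\ell+1}=q_i^{\ell+1}$.

Consider a time $u$ with $\ell<u<t$. Then $\alpha_i^u<1$, so $\beta_i^u=0$ by (3), and $q_i^u=q_i^{u+1}$ by (5). If $\sigma_i^u=q_i^u$, then (4) gives $\sigma_i^{u+1}=q_i^{u+1}$. By induction, $\sigma_i^t=q_i^t$.

Finally, $\beta_i^t=1$ gives $q_i^t=y_i^t$. Hence $\sigma_i^t\in BR_i^t(\sigma_{-i}^t)$, that is, $r_i^t(\sigma^t)=0$. ∎

In Theorem 1, strategies are carried forward in time by (4), and targets are carried backward by (5). The two cutoffs are staggered, so a target can change only at a time when its player is completely free to move. We apply the theorem with two choices of threshold.

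**Theorem 2.** *Let $(G^t)_{t\ge0}$ be regret games with the same players and strategy sets. Let $\epsilon\ge0$ and $\eta_t>0$. From every initial profile there is an infinite $\epsilon$-satisfaction path such that, for each player $i$,*

$$r_i^t(\sigma^t)\ge\epsilon+\eta_t\quad\text{for at most one }t. \tag{7}$$

*This path has the following properties.*

*(a) If $r_i^t\le D_i$ for all $t$, then $\sum_{t\ge0}\max\{0,r_i^t(\sigma^t)-\epsilon\}\le D_i+\sum_t\eta_t$.*

*(b) If there are $n$ players, then $\sigma^t$ is an $(\epsilon+\eta_t)$-equilibrium of $G^t$ for all but at most $n$ values of $t$.*

*(c) If the game does not depend on $t$ and $\eta_t\to0$, then every cluster point of the path is an $\epsilon$-equilibrium.*

*Proof.* Apply Theorem 1 with $h^t=\epsilon+\eta_t$. Theorem 1(a) gives (1). If a player had two times as in (7), Theorem 1(b) would make its regret zero at the later one. This contradicts $\epsilon+\eta_t>0$.

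Parts (a) and (b) follow directly from (7). In (c), we have $\limsup_t r_i(\sigma^t)\le\epsilon$ for each $i$, and $r_i$ is continuous. ∎

Cluster points exist because $\Sigma$ is compact. For $\epsilon=0$, Theorem 2 bounds each player's regret over the whole infinite path by the largest possible regret of one round, plus an arbitrarily small amount. No bound on the variation of the games is needed.

The second choice of threshold is the regret level itself. This choice allows the margin to be removed.

**Theorem 3.** *Let $G$ be a regret game with finitely many weighted players, and fix an initial profile.*

*(a) For every $\delta\in(0,1]$ there is a $\delta$-priority path of length at most $\lfloor1/\delta\rfloor$ whose last profile $\sigma$ satisfies $c_\delta(\sigma)=0$, and hence $w(U_0(\sigma))<\delta$.*

*(b) For every $T\ge0$ and $\epsilon\ge0$ there is an $\epsilon$-satisfaction path $(\sigma^t)_{t=0}^T$ with*

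$$w\big(U_\epsilon(\sigma^T)\big)\le\frac1{T+1}.$$

*For fixed $T$, the paths in (b) for all $\epsilon$ are obtained by stopping one priority path at different times.*

*Proof.* (a) Put $N=\lfloor1/\delta\rfloor$ and $c=c_\delta$. For $\eta>0$, let $K_\eta\subseteq\Sigma^{N+1}$ consist of the sequences $(\sigma^t)_{t=0}^N$ with the given initial profile such that:

- $\min_{t\le N}c(\sigma^t)=0$;
- for all $i$ and $t<N$, either $\sigma_i^{t+1}=\sigma_i^t$ or $r_i(\sigma^t)\ge c(\sigma^t)-\eta$.

These sets are closed and shrink as $\eta$ decreases.

To see that $K_\eta$ is nonempty, apply Theorem 1 with $G^t=G$, $h^t=c$ and $\eta_t=\eta$. The second condition holds by Theorem 1(a). Suppose that the first fails. Then $c(\sigma^t)>0$ for all $t\le N$, and Theorem 1(b) shows that the sets

$$J_t=\{i\mid r_i(\sigma^t)\ge c(\sigma^t)\},\qquad 0\le t\le N,$$

are pairwise disjoint. By (2), their total weight is at least $(N+1)\delta>1$, which is impossible.

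By compactness, some sequence lies in every $K_\eta$. Along it, each player who moves at step $t$ has $r_i(\sigma^t)\ge c(\sigma^t)$. End the sequence at the first time with $c(\sigma^t)=0$. The result is a $\delta$-priority path, and (2) gives the bound on $U_0$.

(b) The case $T=0$ is trivial. For $T\ge1$, choose $\delta\in(1/(T+1),1]$ such that no subset of $I$ has weight strictly between $1/(T+1)$ and $\delta$. This is possible because $I$ is finite. The path from (a) has length at most $\lfloor1/\delta\rfloor\le T$.

Let $\tau$ be the first time on this path with $c(\sigma^\tau)\le\epsilon$. Keep the profile constant from time $\tau$ to time $T$. Every player who moves at a time $t<\tau$ has regret at least $c(\sigma^t)>\epsilon$, so (1) holds. By (2), $w(U_\epsilon(\sigma^\tau))<\delta$. The choice of $\delta$ makes this weight at most $1/(T+1)$. ∎

The priority constraint is what permits the limit in this proof. A limit of satisfaction paths can violate (1), since the regret of a mover may fall to $\epsilon$. A mover's regret on a priority path can fall to $\epsilon$ only when the level does, and then the goal has been reached.

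We now turn to discounted Markov games

$$G=(I,(S_i)_{i\in I},X,P,(g_i)_{i\in I},(\gamma_i)_{i\in I}).$$

The state set $X$ is finite, each action set $S_i$ is a nonempty compact metric space, and $\gamma_i\in[0,1)$. The payoffs $g_i(x,\cdot)$ and transition probabilities $P(y\mid x,\cdot)$ are continuous on $\prod_iS_i$. We call such a game *continuous*. Every finite Markov game is continuous.

The stationary strategies of player $i$ form $\Sigma_i=(\Delta S_i)^X$, with the weak topology. Let $V_i^\sigma(x)$ be its expected discounted payoff from state $x$. Define

$$r_i(\sigma)=\max_{x\in X}\ \max_{\tau\in\Sigma_i}\Big(V_i^{(\tau,\sigma_{-i})}(x)-V_i^\sigma(x)\Big). \tag{8}$$

Thus $r_i(\sigma)\le\epsilon$ means that $\sigma_i$ is an $\epsilon$-best response from every state.

In the spirit of Lipschitz games [1], call an $n$-player game *$\lambda$-weakly coupled* if its payoffs lie in $[0,1]$ and the following holds at every state. A change in one player's action alters each other player's payoff by at most $\lambda/n$, and alters the probability of each set of next states by at most $\lambda/n$.

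**Theorem 4 (main theorem).** *Every continuous Markov game is a regret game under (8). In particular, Theorem 2 applies to every sequence of such games with common players, states and actions. If the game has $n$ players, the following hold from every initial stationary profile.*

*(a) For each $k\in\{1,\dots,n\}$, some satisfaction path of length at most $\lfloor n/k\rfloor$ ends with fewer than $k$ players not best responding. On this path, a player moves only when its regret is at least the $k$-th largest. For $k=1$ the path ends at an exact equilibrium.*

*(b) For each $\epsilon\ge0$ and $T\ge0$, some $\epsilon$-satisfaction path of length $T$ ends with at most $\lfloor n/(T+1)\rfloor$ players not $\epsilon$-best responding.*

*(c) Suppose that the game is $\lambda$-weakly coupled, and put $\gamma=\max_i\gamma_i$. For each $\epsilon\ge0$ and $T\ge1$, some $\epsilon$-satisfaction path of length $T$ satisfies*

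$$\max_i r_i(\sigma^T)\le\epsilon+\frac{2\lambda}{(1-\gamma)^2\,T}.$$

*Proof.* Each $\Sigma_i$ is a compact convex subset of a finite product of spaces of signed measures with the weak topology.

For a continuous function $f$ on $\prod_jS_j$, the map $\sigma\mapsto\int f\,d\bigotimes_j\sigma_j(x)$ is continuous. This is clear when $f$ is a finite product of continuous functions of single coordinates. Such products span a dense subspace by the Stone–Weierstrass theorem. Hence the expected payoff vector $g_i^\sigma$ and the transition matrix $P^\sigma$ are continuous in $\sigma$. So is

$$V_i^\sigma=(\mathrm{Id}-\gamma_iP^\sigma)^{-1}g_i^\sigma.$$

The maxima in (8) are over compact sets, so $r_i$ is continuous.

For fixed $\sigma_{-i}$, player $i$ faces a discounted Markov decision process with finitely many states, compact actions and continuous data. Its optimal value $V^*$ is the unique solution of the Bellman optimality equation, and the maxima in that equation are attained [12, Chapter 6]. A stationary strategy $\tau$ has value $V^*$ exactly when $V^*$ solves the linear evaluation equation of $\tau$. This happens exactly when each $\tau(x)$ is concentrated on the maximizing actions at $x$. Therefore $BR_i(\sigma_{-i})$ is nonempty and convex, and $G$ is a regret game.

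Parts (a) and (b) now follow from Theorem 3 with equal weights, taking $\delta=k/n$ in (a).

For (c), let $\sigma$ and $\sigma'$ differ only in the strategy of one player $j\ne i$. Then

$$V_i^\sigma-V_i^{\sigma'}=(g_i^\sigma-g_i^{\sigma'})+\gamma_i(P^\sigma-P^{\sigma'})V_i^{\sigma'}+\gamma_iP^\sigma(V_i^\sigma-V_i^{\sigma'}).$$

All values lie in $[0,1/(1-\gamma)]$, so

$$\|V_i^\sigma-V_i^{\sigma'}\|_\infty\le\frac1{1-\gamma}\cdot\frac\lambda n\Big(1+\frac\gamma{1-\gamma}\Big)=\frac{\lambda}{n(1-\gamma)^2}.$$

This holds for every strategy of player $i$. A change by $j$ therefore alters $r_i$ by at most $L/n$, where $L=2\lambda/(1-\gamma)^2$.

Use (b) for $T-1$ steps, leaving at most $n/T$ unsatisfied players. In the last step, let each of them switch to a best response to $\sigma^{T-1}$. Every player $i$ then has $r_i(\sigma_i^T,\sigma_{-i}^{T-1})\le\epsilon$. The at most $n/T$ changes by other players add at most $L/T$. ∎

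Theorem 4 shows that a fixed fraction of the population can be satisfied in a number of steps that does not grow with $n$. Under weak coupling, the regret of every player obeys a bound of the same order.

This uniformity allows a passage to a continuum of players, which we describe by distributions as in [9].

**Definition 4.** *A mean-field regret game consists of a compact metric type space $\Theta$, a compact convex strategy set $\Pi\subset\mathbb R^d$, and a continuous function*

$$r:\Theta\times\Pi\times\Delta(\Theta\times\Pi)\to[0,\infty)$$

*such that $\{\pi\mid r(\theta,\pi,\nu)=0\}$ is always nonempty and convex.*

*A path is a random vector $(\theta,\pi^0,\dots,\pi^T)$. Write $\nu^t$ for the law of $(\theta,\pi^t)$ and $R^t=r(\theta,\pi^t,\nu^t)$. The path is an $\epsilon$-satisfaction path if, almost surely, $R^t\le\epsilon$ implies $\pi^{t+1}=\pi^t$ for all $t<T$.*

By the argument for Theorem 4, this covers agents who face finite discounted Markov decision processes whose payoffs and transitions depend continuously on $(\theta,\nu)$.

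**Theorem 5.** *In a mean-field regret game, for every initial law $\nu^0$, every $\epsilon\ge0$ and every $T\ge1$, there is an $\epsilon$-satisfaction path with $\Pr(R^T>\epsilon)\le1/(T+1)$.*

*Proof.* For each $n\ge2$, choose $n$ points $(\theta_i,\pi_i^0)$ so that their empirical laws converge to $\nu^0$. Define an $n$-player regret game by $r_i=r(\theta_i,\pi_i,\nu_{-i})$, where $\nu_{-i}$ is the empirical law of the other players' types and strategies.

Apply Theorem 3(a) with equal weights and $\delta_n=1/(T+1)+1/n$. Extend the path constantly to length $T$. Its regret levels $c_n^t$ are bounded uniformly in $n$, and $c_n^T=0$.

Let $M_n$ be the empirical law of the vectors $(\theta_i,\pi_i^0,\dots,\pi_i^T)$. Pass to a subsequence on which $M_n\to M$ weakly and $c_n^t\to c^t$ for every $t$. Let $\nu^t$ be the marginals of $M$. Regard $R^t=r(\theta,\pi^t,\nu^t)$ as a continuous function on $\Theta\times\Pi^{T+1}$.

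Removing one player changes an empirical law by at most $1/n$ in total variation. Since $r$ is uniformly continuous, the regret of player $i$ at time $t$ differs from $r(\theta_i,\pi_i^t,\nu^t)$ by $o(1)$, uniformly in $i$. For fixed $\eta>0$ and large $n$, Definition 3 and (2) therefore give

$$M_n\{\pi^{t+1}\ne\pi^t,\ R^t<c^t-\eta\}=0,\qquad M_n\{R^t>c^t+\eta\}<\delta_n.$$

Both sets are open. Apply the portmanteau theorem and let $\eta\downarrow0$. Under $M$, almost every player who moves at step $t$ has $R^t\ge c^t$. Moreover, $M\{R^t>c^t\}\le1/(T+1)$.

Since $c^T=0$, there is a first time $\tau$ with $c^\tau\le\epsilon$. Keeping all strategies constant after time $\tau$ gives the required path. ∎

The last theorem shows that the rates in Theorem 4 are optimal. It also rules out two natural strengthenings.

**Theorem 6.** *Each statement below holds for a continuous game with one state, two actions per player, zero discount factors and a suitable initial profile.*

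*(a) Given $n$, $T$ and $\epsilon\ge0$, there is an $n$-player game in which every satisfaction path has $|U_\epsilon(\sigma^t)|\ge\lfloor n/(T+1)\rfloor$ at all times $t\le T$.*

*(b) Given $\lambda\in(0,1]$, $T$ and a multiple $n$ of $T+1$, there is a $\lambda$-weakly coupled game in which every satisfaction path has $\max_ir_i(\sigma^t)>\lambda/(4(T+1))$ at all times $t\le T$.*

*(c) Given $n=3m\ge12$, there is an $n$-player game in which every satisfaction path to an equilibrium has $\frac1n\sum_ir_i(\sigma^t)\ge1/24$ at some time $t>n/3$.*

*(d) There is a game with countably many players in which no satisfaction path converges to an equilibrium. On every satisfaction path with an equilibrium as a cluster point, some player is unsatisfied infinitely often.*

*Proof.* In each game the actions are $0$ and $1$, and everyone starts at $0$. Player $i$ receives $s_iv_i(s_{-i})$, where the *gain* $v_i$ is affine. Let $p_i$ be its probability of playing $1$. Its regret is $(1-p_i)v_i(p_{-i})$ when the gain is nonnegative, and $p_i|v_i(p_{-i})|$ otherwise. In particular, a player at $0$ can move only when its gain is positive.

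(a), (b) Consider layers $0,\dots,T$ of $m$ players each. Players in layer $0$ have gain $1$. Players in layer $\ell\ge1$ have gain equal to the average of $p_j$ over layer $\ell-1$. By induction, layer $\ell$ remains at $0$ through time $\ell$.

Suppose that all regrets at some profile are at most $1/4$. A player whose gain is at least $1/2$ then has $p_i\ge1/2$. By induction on the layers, all players have $p_i\ge1/2$. This is impossible while layer $T$ is at $0$. So at each time $t\le T$, some regret exceeds $1/4$.

For (a), take $\lfloor n/(T+1)\rfloor$ independent copies of this game with $m=1$. Give the remaining players zero payoffs, and multiply all payoffs by $\max\{1,4\epsilon\}$. For (b), take one copy with $m=n/(T+1)$ and multiply the payoffs by $\lambda/(T+1)$.

(c) Take a chain of $m$ players with $v_1=1$ and $v_j=p_{j-1}$ for $2\le j\le m$. Add two sets $B$ and $C$ of $m$ players each, and let $b$ be the average of $p_j$ over $B$. Put

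$$v_i=p_m+\frac1m\sum_{j\in B\setminus\{i\}}p_j\quad(i\in B),\qquad v_i=b-\frac12\quad(i\in C).$$

In the only equilibrium, everyone plays $1$. On a path to it, let $t$ be the first time with $b>1/2$. Player $m$ stays at $0$ through time $m-1$, so $B$ stays at $0$ through time $m$. Thus $t>m$.

At time $t$, all of $C$ is still at $0$, and every member of $B$ has gain at least $b-1/m\ge1/4$. The total regret is therefore at least

$$m(b-1/2)+m(1-b)/4\ge m/8=n/24.$$

(d) The players are $*$ and a pair $k,k'$ for each integer $k\ge1$. Write $z=2p_*-1$, and let $p_0$ denote the constant $1$. Put

$$v_*=\sum_{k\ge1}\Big(-\frac14\Big)^k(1-p_k),\qquad v_k=(-1)^kz+p_{k-1}-\frac32+3p_{k'},\qquad v_{k'}=p_k-\frac12.$$

The series converges uniformly, so the game is continuous.

We claim that every equilibrium has $p_k=1$ for all $k$. If $p_k>1/2$ at an equilibrium, then $p_{k'}=1$, so $v_k>0$ and $p_k=1$. Suppose that $k$ is the least index with $p_k\ne1$. Then $p_k\le1/2$. The $k$-th term of $v_*$ has absolute value at least $4^{-k}/2$, while the later terms total at most $4^{-k}/3$ in absolute value. Hence $z=(-1)^k$. This gives $v_k\ge1/2$ and $p_k=1$, a contradiction.

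Now consider a satisfaction path with an equilibrium as a cluster point. Each player $k$ leaves $0$ for the first time at some step $t_k$. Player $k'$ is still at $0$ at time $t_k$, and $v_k>0$. Therefore

$$p_{k-1}>1/2\quad\text{and}\quad(-1)^kz>1/2\qquad\text{at time }t_k.$$

The first inequality gives $t_k>t_{k-1}$ for $k\ge2$. The second shows that $z$ does not converge. Player $*$ thus moves infinitely often, so it is unsatisfied infinitely often. ∎

Parts (a) and (b) show that Theorem 4(b) is exact and that the order $1/T$ in Theorem 4(c) is optimal. Part (c) rules out a bound on average regret that tends to zero, is independent of $n$, and holds at every step of a path to equilibrium. Part (d) shows that Theorem 2 needs its margins, and that its cluster points cannot be replaced by a limit.

## 4 CONCLUSION

Suppose that a game has *a*) compact convex strategy sets, *b*) continuous regrets, and *c*) nonempty convex best-response sets. With finitely many players, $T$ steps of an $\epsilon$-satisfaction path then suffice to satisfy all but a fraction $1/(T+1)$ of them, even under priority for high regret. With any set of players and any sequence of such games, each player need exceed its tolerance by a prescribed positive margin at most once. Continuous discounted Markov games with finitely many states meet these conditions, and the rate is optimal for them.

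The paths are planned with knowledge of the games and do not constitute a learning algorithm. When payoffs are private, finding a weak approximate equilibrium of sufficiently small constant accuracy can require communication exponential in $n$ [3]. Our results show that the win-stay constraint itself permits such a profile to be reached in a number of steps independent of $n$.
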